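# A Short Proof of the Subspace Theorem for Principal Points of Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $k$ principal points of a random vector $\mathbf X$ is a set of $k$ points whose mean squared distance from $\mathbf X$ is as small as possible. Let $\mathbf X$ be elliptical, with mean zero and finite second moments. Tarpey, Li and Flury proved that (1) every self-consistent set of points spans a principal component subspace, and (2) every set of principal points spans a subspace of leading principal components. They obtained (2) by way of (1). We prove (2) directly, with no use of self-consistency or conditional expectations. One linear map carries arbitrary points into a leading subspace, preserves the joint distribution of their inner products with $\mathbf X$, and lengthens none of them. Principal points allow no improvement by this map, and the theorem follows. We also give a brief separate proof of (1). No density is required, and the covariance matrix may be singular or have multiple eigenvalues.

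*Key words and phrases.* Elliptical distribution, $k$-means, principal components, principal points, self-consistency.

## 1. Introduction

Suppose a $p$-variate random vector $\mathbf X$ is to be replaced by the nearest of $k$ fixed points. Points for which the mean squared error is least are called *principal points* [Flury (1990)]. Flury showed that two principal points of an elliptical distribution lie on a first principal component axis, and he conjectured an analogous result for every $k$. Tarpey, Li and Flury (1995) proved the conjecture: if $\mathbf X$ is elliptical with mean zero and finite second moments, and $k$ principal points span a subspace of dimension $q$, then that subspace is generated by eigenvectors belonging to the $q$ largest eigenvalues of the covariance matrix.

Their proof has three stages. First, principal points are self-consistent, meaning that each is the conditional mean of $\mathbf X$ over the region nearest to it [Flury (1993)]. Second, because elliptical distributions have linear regressions, the span of a self-consistent set is generated by eigenvectors. Third, the error is decomposed along standardized principal components, and an exchange of two components shows that the eigenvalues involved are the largest. Tarpey and Flury (1996) developed self-consistency in a more general setting. The theorem has been extended to Gaussian processes [Luschgy and Pagès (2002), Tarpey and Kinateder (2003)] and to elliptical elements of a Hilbert space [Bali and Boente (2009)]. All proofs of the full theorem known to us pass through self-consistency.

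We replace the three stages by one comparison. The error of a set of points depends only on their lengths and on the joint distribution of their inner products with $\mathbf X$. For elliptical $\mathbf X$, that distribution is fixed by its covariance matrix. Along directions of larger variance, shorter vectors produce the same covariances, and shorter vectors then give a smaller error.

The idea of transporting a configuration and comparing errors is already present in the exchange step of Tarpey, Li and Flury (1995). That step stretches the points and presupposes that their span is generated by eigenvectors. Our map shrinks the points and applies to any span. The linear algebra behind it is the classical Poincaré separation theorem, which we prove in the form needed. A related argument, based on concavity and the Schur–Horn theorem, shows that principal component coordinates are optimal for product quantization of a normal vector [Liberty, Padaki and Ingber (2026), extending Goyal, Zhuang and Vetterli (2000)]. That result exhibits one optimal choice of coordinates, whereas Flury's conjecture concerns every optimal set of points.

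Section 2 contains the definitions and the one lemma we need. Sections 3 and 4 treat self-consistent points and principal points, and neither depends on the other. Theorems 3.1 and 4.1 carry the same numbers as in Tarpey, Li and Flury (1995). Section 5 works out an example, and Section 6 discusses the scope of the argument.

## 2. Preliminaries

Let $\mathbf X$ be a $p$-variate random vector with mean $\mathbf 0$, finite second moments and covariance matrix $\boldsymbol\Psi$. It is *elliptical* if its characteristic function has the form $\phi(\mathbf t'\boldsymbol\Psi\mathbf t)$ [Fang, Kotz and Ng (1990)]. The constant relating the scatter matrix to the covariance matrix has been absorbed in $\phi$. For a $p\times m$ matrix $\mathbf A$, the characteristic function of $\mathbf A'\mathbf X$ is then $\phi(\mathbf s'\mathbf A'\boldsymbol\Psi\mathbf A\mathbf s)$. This gives the only property of elliptical distributions that we use:

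**(E)** *If $\mathbf A'\mathbf X$ and $\mathbf B'\mathbf X$ have the same covariance matrix, then they have the same distribution.*

The *loss* of $\mathbf y_1,\dots,\mathbf y_k\in\mathbb R^p$ is

$$
L(\mathbf y_1,\dots,\mathbf y_k)=E\min_j\|\mathbf X-\mathbf y_j\|^2
=E\|\mathbf X\|^2+E\min_j\big(\|\mathbf y_j\|^2-2\mathbf y_j'\mathbf X\big).
\tag{2.1}
$$

Points that minimize $L$ are *$k$ principal points* of $\mathbf X$. Allowing repeated points does not change the minimum, since adding a point never increases the loss.

The *domain of attraction* $D_j$ is the set of $\mathbf x\in\mathbb R^p$ for which $\mathbf y_j$ is the nearest of the $k$ points, with ties given to the smallest index. Put $\pi_j=\Pr[\mathbf X\in D_j]$. The points are *self-consistent* if $\pi_j>0$ and $E[\mathbf X\mid\mathbf X\in D_j]=\mathbf y_j$ for every $j$.

Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $\boldsymbol\Psi$. An *ordered eigenbasis* is an orthonormal basis $\boldsymbol\beta_1,\dots,\boldsymbol\beta_p$ with $\boldsymbol\Psi\boldsymbol\beta_i=\lambda_i\boldsymbol\beta_i$. A subspace of dimension $q$ is *leading* if it is spanned by the first $q$ vectors of some ordered eigenbasis.

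The following lemma is one half of the Poincaré separation theorem [see Horn and Johnson (2013), Section 4.3], together with its case of equality.

**LEMMA 2.1.** *Every subspace $\mathscr V\subseteq\mathbb R^p$ has an orthonormal basis $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_q$ such that the variables $\boldsymbol\alpha_i'\mathbf X$ are uncorrelated, with variances $\mu_i\le\lambda_i$. If $\mu_i=\lambda_i$ for all $i\le q$, then $\mathscr V$ is leading.*

**PROOF.** Take an orthonormal basis of $\mathscr V$ that diagonalizes the quadratic form $\mathbf x'\boldsymbol\Psi\mathbf x$ on $\mathscr V$, numbered so that $\mu_1\ge\dots\ge\mu_q$. Let $\boldsymbol\beta_1,\dots,\boldsymbol\beta_p$ be an ordered eigenbasis. The span of $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_i$ has dimension $i$, so it contains a unit vector $\mathbf x$ orthogonal to $\boldsymbol\beta_1,\dots,\boldsymbol\beta_{i-1}$. Then $\mu_i\le\mathbf x'\boldsymbol\Psi\mathbf x\le\lambda_i$.

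Suppose equality holds throughout, and assume inductively that the eigenbasis begins with $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_{i-1}$. Then $\lambda_i=\mu_i=\sum_{m\ge i}\lambda_m(\boldsymbol\beta_m'\boldsymbol\alpha_i)^2$ is a weighted average of numbers not exceeding $\lambda_i$, so only terms with $\lambda_m=\lambda_i$ carry weight. Hence $\boldsymbol\Psi\boldsymbol\alpha_i=\lambda_i\boldsymbol\alpha_i$, and $\boldsymbol\alpha_i$ may be taken as the next vector of the eigenbasis. □

## 3. Self-consistent points of elliptical distributions

This section is not needed for the main theorem. We include it so that both subspace theorems of Tarpey, Li and Flury (1995) are covered. They attribute the result to Tarpey (1992). The proof below condenses theirs, with a change of sign in place of the regression formula. For the use of sign symmetry in this subject, see Tarpey (1995).

**THEOREM 3.1.** *Let $\mathbf X$ be elliptical with mean $\mathbf 0$ and covariance matrix $\boldsymbol\Psi$. The span $\mathscr V$ of any self-consistent points $\mathbf y_1,\dots,\mathbf y_k$ has a basis of eigenvectors of $\boldsymbol\Psi$.*

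**PROOF.** Let $\mathbf a$ be orthogonal to $\boldsymbol\Psi\mathscr V$, so that $\mathbf a'\mathbf X$ is uncorrelated with every $\mathbf y_j'\mathbf X$. By (E), the two vectors $(\pm\mathbf a'\mathbf X,\mathbf y_1'\mathbf X,\dots,\mathbf y_k'\mathbf X)$ have the same distribution. Their last $k$ coordinates determine whether $\mathbf X\in D_j$. Therefore $\mathbf a'\mathbf y_j=E[\mathbf a'\mathbf X\mid\mathbf X\in D_j]$ equals its own negative and is zero. This shows that $\mathscr V\subseteq\boldsymbol\Psi\mathscr V$, and comparing dimensions gives $\mathscr V=\boldsymbol\Psi\mathscr V$. An invariant subspace of a symmetric matrix has a basis of eigenvectors. □

## 4. Principal points of elliptical distributions

We now prove the main theorem from (E), (2.1) and Lemma 2.1.

**THEOREM 4.1.** *Let $\mathbf X$ be elliptical with mean $\mathbf 0$ and covariance matrix $\boldsymbol\Psi$, and let $k$ principal points $\mathbf y_1,\dots,\mathbf y_k$ of $\mathbf X$ span a subspace $\mathscr V$ of dimension $q$. Then $\mathscr V$ is leading, that is, it is spanned by orthonormal eigenvectors of $\boldsymbol\Psi$ belonging to the $q$ largest eigenvalues.*

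**PROOF.** Take $\boldsymbol\alpha_i$ and $\mu_i$ from Lemma 2.1, and fix an ordered eigenbasis $\boldsymbol\beta_1,\dots,\boldsymbol\beta_p$. Choose $c_i\in[0,1]$ with $\mu_i=c_i^2\lambda_i$. Expand $\mathbf y_j$ in the basis of $\mathscr V$, and define $\mathbf z_j$ with the same coefficients:

$$
\mathbf y_j=\sum_{i=1}^q a_{ji}\,\boldsymbol\alpha_i,
\qquad
\mathbf z_j=\sum_{i=1}^q a_{ji}\,c_i\boldsymbol\beta_i .
$$

The new points are no longer than the old ones, since

$$
\delta_j:=\|\mathbf y_j\|^2-\|\mathbf z_j\|^2=\sum_{i=1}^q a_{ji}^2(1-c_i^2)\ge0 .
$$

The variables $c_i\boldsymbol\beta_i'\mathbf X$, like the variables $\boldsymbol\alpha_i'\mathbf X$, are uncorrelated with variances $\mu_i$. By (E), the vectors $(\mathbf z_j'\mathbf X)_{j\le k}$ and $(\mathbf y_j'\mathbf X)_{j\le k}$ therefore have the same distribution. Thus (2.1) gives

$$
\begin{aligned}
L(\mathbf z_1,\dots,\mathbf z_k)
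&=E\|\mathbf X\|^2+E\min_j\big(\|\mathbf z_j\|^2-2\mathbf y_j'\mathbf X\big)\\
&=E\min_j\big(\|\mathbf X-\mathbf y_j\|^2-\delta_j\big)\\
&\le L(\mathbf y_1,\dots,\mathbf y_k)-\sum_{j=1}^k\pi_j\delta_j ,
\end{aligned}
\tag{4.1}
$$

where the last step bounds the minimum by its $j$th term on the event $\mathbf X\in D_j$.

Suppose all $\pi_j>0$. Since the $\mathbf y_j$ minimize $L$, inequality (4.1) forces every $\delta_j$ to vanish. Since they span $\mathscr V$, for each $i$ some $a_{ji}$ is nonzero. Hence $c_i=1$ and $\mu_i=\lambda_i$ for all $i\le q$, and $\mathscr V$ is leading by Lemma 2.1.

There remains the degenerate case in which some $\pi_j=0$, so that $\mathbf y_j$ can be deleted without changing the loss. If the support of $\mathbf X$ had a point outside $\mathscr V$, putting $\mathbf y_j$ there would reduce the minimal distance on a neighborhood of that point, and hence reduce the loss. So $\mathbf X\in\mathscr V$ almost surely. Then $\boldsymbol\Psi$ vanishes on $\mathscr V^\perp$, and again $\mathscr V$ is leading. □

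Optimality played no part in the derivation of (4.1). The same proof therefore gives a statement about arbitrary points.

**COROLLARY 4.1.** *Let $\mathbf X$ be as in Theorem 4.1, and let arbitrary points $\mathbf y_1,\dots,\mathbf y_k$ span a subspace $\mathscr V$ of dimension $q$. Every leading subspace of dimension $q$ contains points $\mathbf z_1,\dots,\mathbf z_k$ with $L(\mathbf z_1,\dots,\mathbf z_k)\le L(\mathbf y_1,\dots,\mathbf y_k)$. The inequality can be made strict if $\mathscr V$ is not leading and all $\pi_j>0$.*

**PROOF.** Apply (4.1) with an ordered eigenbasis whose first $q$ vectors span the given leading subspace. If $\mathscr V$ is not leading, then some $c_i<1$ by Lemma 2.1, and so some $\delta_j>0$. □

## 5. Numerical example

Let $\mathbf X$ be trivariate normal with mean $\mathbf 0$ and covariance matrix $\operatorname{diag}(4,2,1)$, as in Tarpey, Li and Flury [(1995), Section 5]. Consider the four points

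$$
\big(0,\ \pm(4/\pi)^{1/2},\ \pm(2/\pi)^{1/2}\big).
$$

Their domains of attraction are determined by the signs of $X_2$ and $X_3$. The points are self-consistent, and their loss is $7-6/\pi\approx5.090$. Replacing them by conditional means changes nothing. Projecting them orthogonally onto the leading plane raises the loss to $7-4/\pi\approx5.727$.

In the construction of Section 4 we have $(\mu_1,\mu_2)=(2,1)$ and $(\lambda_1,\lambda_2)=(4,2)$, so $c_1^2=c_2^2=1/2$. The new points are

$$
\big(\pm(2/\pi)^{1/2},\ \pm(1/\pi)^{1/2},\ 0\big).
$$

Every $\delta_j$ equals $3/\pi$. Hence (4.1) holds with equality, and the loss falls to $7-9/\pi\approx4.135$. The new points lie in the leading plane but are not optimal within it: Tarpey, Li and Flury found numerically a pattern in that plane with loss $2.987$.

## 6. Discussion and outlook

In the proof of Theorem 4.1, the equalities $\mu_i=\lambda_i$ show at once that $\mathscr V$ is spanned by eigenvectors and that their eigenvalues are the largest. For this reason the proof needs neither Theorem 3.1 nor the self-consistency of principal points, the regression formula or best $k$-point approximations. No matrix is inverted, so a singular covariance matrix requires no preliminary reduction of dimension.

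The argument relies on squared Euclidean loss, which allows $\|\mathbf X\|^2$ to be separated from the minimum in (2.1). Like the original proof, it does not determine the dimension $q$ or the pattern that the principal points form within $\mathscr V$. Those questions call for other methods; see Gou and Long (2026) for three points of the standard normal distribution.
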